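\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\ind}{\mathbf 1}
\newcommand{\dbl}{d_{\mathrm{BL}}}
\allowdisplaybreaks

\begin{document}

\title{How Many Firms Must Mix?\\ Sharp Size Bounds for the Two-Way Clustered $t$-Test\\ with Serially Dependent Time Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chiang, Hansen and Sasaki justify their two-way clustered standard errors by assuming that a latent time effect, shared by all firms, is mixing. We determine what survives when mixing is required only of the data of $K$ firms at a time, given their firm effects. We consider non-degenerate panel regressions that are exchangeable over firms and stationary over time, under moment conditions and with $N$ proportional to $T$. The variance estimator is consistent already for $K=2$, but no fixed $K$ makes the $t$-test valid. The worst case of its upper limiting rejection probability equals the Chebyshev bound for $K=2$ and $K=3$, which is 26\% at the nominal 5\% level. For general $K$ it exceeds the nominal level by an amount of exact order $K^{-3/4}$. The lower bounds come from panels in the original components model in which any $K$ firms have exactly the distribution they would have under i.i.d.\ Gaussian time effects. These panels over-reject along a geometric sequence of sample sizes. We also show that $K^{-3/4}$ is the worst-case order of the limiting error in the central limit theorem for stationary, $K$-wise independent, standard normal sequences.
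\end{abstract}

\section{Introduction}

Regression scores in a panel of $N$ firms and $T$ dates are often correlated both within a firm and within a date. The standard errors of \citet{CGM} account for these two correlations, and \citet{Thompson} adds a fixed number of lags to capture persistent common shocks. \citet{CHS}, henceforth CHS, let the number of lags grow and supply the asymptotic theory. They model the data as $f(\alpha_i,\gamma_t,\varepsilon_{it})$, with i.i.d.\ firm effects $\alpha_i$, i.i.d.\ shocks $\varepsilon_{it}$, and a stationary mixing time effect $\gamma_t$.

The time effect is unobserved and its dimension is unrestricted. To assume that it is mixing is to restrict the joint dynamics of the entire population of firms. A researcher is better placed to model and assess the dynamics of a few firms. Since the variance of a panel average involves only pairs of firms, one may hope that mixing of pairs, or of some other fixed number of firms, would be enough. This paper determines how far the CHS results can be improved in this direction.

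We drop the components representation and keep its two symmetries: exchangeability over firms and stationarity over time. We assume that any $K$ firms are jointly strong mixing given their firm effects. Under moment conditions, non-degeneracy, and $N/T\to c\in(0,\infty)$, we obtain three conclusions.

First, pairs suffice for the standard error. The CHS variance estimator is consistent when $K=2$, for any lag truncation $M\to\infty$ with $M=o(T)$.

Second, no fixed $K$ suffices for the test. For every $K$ we construct a panel of the form $f(\alpha_i,\gamma_t,\varepsilon_{it})$ in which the complete histories of any $K$ firms are distributed exactly as in a model with i.i.d.\ Gaussian time effects. The test nevertheless over-rejects along a geometric sequence of sample sizes. Hence no condition on the law of $K$ firms that admits i.i.d.\ Gaussian time effects can replace the CHS mixing condition.

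Third, we find the extent of the failure. For $K=2$ and $K=3$, the worst-case asymptotic size with critical value $1.96$ is exactly $1.96^{-2}\approx0.26$. For general $K$, the worst-case excess size lies between two positive multiples of $K^{-3/4}$. In particular, the $t$-ratio is asymptotically normal if every finite group of firms satisfies the mixing condition, with no uniformity in the size of the group.

The extensions of CHS closest to our setting retain a mixing common time effect. \citet{CV} derive fixed-$b$ limits when it is $\alpha$-mixing. \citet{HLS} develop empirical process theory with serially dependent idiosyncratic shocks when it is geometrically $\beta$-mixing. The non-Gaussian limits and impossibility results of \citet{Menzel} and \citet{HL} concern degenerate or nearly degenerate panels. The failure studied here is different: the estimator converges at the usual rate $\sqrt N$, and its standard error is consistent.

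The closest work in probability concerns limited independence. \citet{Janson88} shows that the central limit theorem can fail for stationary pairwise independent sequences. \citet{BP} give a stationary $K$-wise independent counterexample for every $K$, without determining the possible limit laws. For $K$-wise independent fair bits without stationarity, \citet[Theorem 10]{BGP} place the worst-case error in the probability of a majority between constant multiples of $(K\log K)^{-1/2}$ and $K^{-1/2}$. We show that the limiting error for stationary Gaussian-marginal sequences has the smaller sharp order $K^{-3/4}$. To our knowledge, both sides of this estimate are new.

We borrow several devices. Randomly shifted hierarchies of blocks are used by \citet{BP}, and randomly shifted Haar systems are familiar in harmonic analysis \citep{Petermichl}. The duality between limited independence and polynomial approximation is described by \citet{BGP}. The exponent $3/4$ reflects the regularity of Brownian occupation times, and it also governs their approximation from discrete observations \citep{NO}.

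Section \ref{sec:setup} describes the test and the counterexamples. Section \ref{sec:theory} states the main results, Section \ref{sec:kwise} treats $K$-wise independent sequences, and Section \ref{sec:summary} discusses limitations. All proofs are in the appendix.

\section{Two-Way Dependence with Mixing in Groups of Firms}\label{sec:setup}

\subsection{Least Squares and Variance Estimation}

Consider the regression $Y_{it}=X_{it}'\beta+U_{it}$ with $E[X_{it}U_{it}]=0$, observed for $i\le N$ and $t\le T$. Write $\hat\beta$ for the least squares estimator, $\hat U_{it}$ for its residuals, and $\hat Q=(NT)^{-1}\sum_{i,t}X_{it}X_{it}'$. With Bartlett weights $w_\ell=(1-|\ell|/(M+1))_+$, let
\begin{equation}\label{eq:omega}
\tilde\Omega=\frac1{(NT)^2}\Big(\sum_{i}\sum_{s,t}X_{is}\hat U_{is}\hat U_{it}X_{it}'
+\sum_{i\ne j}\sum_{s,t}w_{t-s}X_{is}\hat U_{is}\hat U_{jt}X_{jt}'\Big).
\end{equation}
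The CHS estimator $\hat\Omega$ is obtained by setting the negative eigenvalues of $\tilde\Omega$ to zero. For a fixed vector $R$, the $t$-ratio is
\[
t_{NT}=\frac{R'(\hat\beta-\beta)}{(R'\hat Q^{-1}\hat\Omega\hat Q^{-1}R)^{1/2}},
\]
taken to be zero when undefined. The test rejects when $|t_{NT}|>z$, so its nominal level is $2\Phi(-z)$.

\subsection{Industry Panels}

Our counterexamples are regressions on a constant. Each firm belongs to one of $r$ industries and receives the shock of its industry:
\begin{equation}\label{eq:industry}
Y_{it}=\beta+\sqrt r\,\gamma_t(\alpha_i)+\varepsilon_{it}.
\end{equation}
The labels $\alpha_i$ are i.i.d.\ uniform on $\{1,\dots,r\}$, the $\varepsilon_{it}$ are i.i.d.\ $N(0,1)$, and $\gamma_t=(\gamma_t(1),\dots,\gamma_t(r))$. The three collections are mutually independent.

\begin{definition}
Model \eqref{eq:industry} is a \emph{$K$-industry panel} if $r\ge K$, the process $\gamma_t$ is strictly stationary and ergodic, and any $K$ of its coordinate sequences are mutually independent i.i.d.\ $N(0,1)$ sequences.
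\end{definition}

The benchmark case is that of i.i.d.\ $N(0,I_r)$ time effects, for which the CHS test is asymptotically valid. Any $K$ firms belong to at most $K$ industries. Their labels and complete histories therefore have the same joint law in every $K$-industry panel as in the benchmark. For $K\ge2$, such a panel satisfies all the conditions that CHS impose on the data in their non-degenerate regression theory, except possibly the mixing of the whole vector $\gamma_t$.

\section{Econometric Theory}\label{sec:theory}

\subsection{Assumptions and Variance Estimation}

Let $D_{it}=(X_{it}',U_{it})'$ be defined for $i\ge1$ and $t\in\mathbb Z$. The firm effects $\alpha_i$ take values in a standard Borel space.

\begin{assumption}\label{a:sym}
(i) The rows $(\alpha_i,(D_{it})_{t\in\mathbb Z})$, $i\ge1$, are exchangeable, and the $\alpha_i$ are i.i.d.
(ii) The joint law of the rows is unchanged when every $D_{it}$ is replaced by $D_{i,t+1}$.
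(iii) $Q=E[X_{it}X_{it}']>0$, $E\|X_{it}\|^4<\infty$, and $E\|X_{it}U_{it}\|^p<\infty$ for some $p>2$.
\end{assumption}

\begin{assumption}[Mixing of $K$ firms]\label{a:mix}
Conditionally on $(\alpha_1,\dots,\alpha_K)$, the strong mixing coefficients of $(D_{1t},\dots,D_{Kt})_{t\in\mathbb Z}$ are almost surely bounded by constants $\bar\alpha(\ell)$ with $\sum_{\ell\ge1}\bar\alpha(\ell)^{1-2/p}<\infty$.
\end{assumption}

The firm and time components of the score can be defined without a latent time effect:
\[
a_i=E[X_{it}U_{it}\mid\alpha_i],\qquad b_t=\lim_{n\to\infty}\frac1n\sum_{i=1}^nX_{it}U_{it}.
\]
The limit exists almost surely by exchangeability. Put $\Sigma_a=E[a_ia_i']$ and $\Sigma_b=\sum_{\ell\in\mathbb Z}E[b_0b_\ell']$.

\begin{assumption}\label{a:rate}
(i) The integers $N=N_T$ and $M=M_T$ are nonrandom, with $N/T\to c\in(0,\infty)$, $M\to\infty$, and $M/T\to0$.
(ii) $\sigma^2=R'Q^{-1}(\Sigma_a+c\Sigma_b)Q^{-1}R>0$.
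\end{assumption}

The data generating processes in the CHS regression theory satisfy Assumptions \ref{a:sym} and \ref{a:mix} for every $K$, with $p=4$ and $\bar\alpha$ the mixing coefficients of $\gamma_t$. A $K$-industry panel satisfies them with $\bar\alpha=0$. For $K\ge2$ it has
\begin{equation}\label{eq:industry_b}
a_i=0,\qquad b_t=r^{-1/2}\sum_{j=1}^r\gamma_t(j),\qquad\Sigma_b=1,
\end{equation}
so Assumption \ref{a:rate}(ii) holds with $R=1$.

\begin{theorem}\label{thm:var}
Let Assumptions \ref{a:sym}, \ref{a:mix} with some $K\ge2$, and \ref{a:rate}(i) hold. Then the series defining $\Sigma_b$ converges absolutely, and
\[
N\operatorname{var}\Big(\frac1{NT}\sum_{i,t}X_{it}U_{it}\Big)\to\Sigma_a+c\Sigma_b,
\qquad N\hat\Omega\stackrel p\to\Sigma_a+c\Sigma_b.
\]
\end{theorem}

Appendix \ref{app:var} contains the proof. CHS obtain consistency from $\beta$-mixing of $\gamma_t$, more than eight moments, and $M=o(T^{1/2})$. We avoid their fourth-order calculation by viewing the second sum in \eqref{eq:omega} as an average over pairs of firms, each of which converges in $L^1$.

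\subsection{The Possible Limit Distributions}

\begin{definition}
A process $B(s)$, indexed by rational $s\ge0$ and with $B(0)=0$, is \emph{$K$-Brownian} if
\begin{enumerate}
\item[(a)] $B(s+1)-B(s)$ has the law of $B(1)$ for every $s$;
\item[(b)] for all $k\le K$ and $s_1,\dots,s_k$, the moment $E[B(s_1)\cdots B(s_k)]$ exists and equals the corresponding moment of standard Brownian motion.
\end{enumerate}
\end{definition}

For random vectors, let $\dbl(\xi,\xi')$ be the supremum of $|Ef(\xi)-Ef(\xi')|$ over 1-Lipschitz functions with $|f|\le1$. This distance metrizes convergence in distribution.

\begin{theorem}\label{thm:limits}
Fix $K\ge2$ and sequences $N_T,M_T$ satisfying Assumption \ref{a:rate}(i).
\begin{enumerate}
\item[(i)] Under Assumptions \ref{a:sym}--\ref{a:rate}, every subsequence of sample sizes has a further subsequence along which $t_{NT}\stackrel d\to B(1)$ for some $K$-Brownian process $B$.
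\item[(ii)] For every $K$-Brownian process $B$ and every $\epsilon>0$, there are a $K$-industry panel and an integer $q\ge2$ such that $\dbl(t_{NT},B(1))\le\epsilon$ for all sufficiently large $T$ in $\{q,q^3,q^5,\dots\}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:limits}. The theorem identifies the set of possible limit laws up to closure, and shows that industry panels already exhaust it. Mixing of $K$ firms fixes $K$ moments of the limit, even though the scores need only have $p>2$ moments.

\subsection{Worst-Case Size}

Fix sequences $N_T,M_T$ satisfying Assumption \ref{a:rate}(i), and define
\[
\operatorname{Size}_K(z)=\sup\ \limsup_{T\to\infty}P(|t_{NT}|>z).
\]
The supremum is over all regressions and vectors $R$ satisfying Assumptions \ref{a:sym}--\ref{a:rate}. Each data generating process is held fixed as the sample grows.

\begin{theorem}\label{thm:size}
Let $z>0$.
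\begin{enumerate}
\item[(i)] $\operatorname{Size}_2(z)=\operatorname{Size}_3(z)=\min\{1,z^{-2}\}$.
\item[(ii)] There is an absolute constant $C$ such that, under Assumptions \ref{a:sym}--\ref{a:rate} with $K\ge2$,
\[
\limsup_{T\to\infty}\ \sup_x|P(t_{NT}\le x)-\Phi(x)|\le CK^{-3/4}.
\]
\item[(iii)] There is $c_z>0$, depending only on $z$, such that for all $K\ge2$,
\[
c_zK^{-3/4}\le\operatorname{Size}_K(z)-2\Phi(-z)\le2CK^{-3/4}.
\]
\end{enumerate}
Parts (i) and (iii) remain true when the supremum is restricted to $K$-industry panels.
\end{theorem}

Appendix \ref{app:size} derives this result from Theorem \ref{thm:limits} and two lemmas in Appendix \ref{app:lemmas}.

By part (i), a researcher who assumes only that pairs or triples of firms are mixing needs the critical value $\sqrt{20}\approx4.47$ for a 5\% test. The same lower bounds apply to every consistent standard error. In an industry panel they apply even to the true standard deviation of $\hat\beta$.

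By part (ii), $t_{NT}\stackrel d\to N(0,1)$ if Assumptions \ref{a:sym}--\ref{a:rate} hold for every $K$, with $\bar\alpha$ allowed to depend on $K$. This extends the non-degenerate CHS theorem for $t$-ratios beyond the components model. Part (iii) shows that ``every $K$'' cannot be weakened to any fixed $K$.

The exponent has the following informal explanation. Matching $K$ moments determines a distribution down to a resolution $h=K^{-1/2}$, which by itself allows an error of order $h$. Stationarity adds that the rejection probability equals the expected fraction of sliding windows on which the test rejects. For Brownian motion, this fraction is an occupation time. As a function of the critical value it has about $3/2$ derivatives, so its unresolved part has size $h^{3/2}=K^{-3/4}$.

\section{Stationary $K$-wise Independent Sequences}\label{sec:kwise}

The same arguments give the sharp size of the phenomenon found by \citet{BP}.

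\begin{theorem}\label{thm:kwise}
Let $\mathcal S_K$ be the class of strictly stationary sequences $(x_t)$ in which any $K$ distinct terms are independent $N(0,1)$ variables. There are absolute constants $c_0,C_0>0$ such that, for all $K\ge2$,
\[
c_0K^{-3/4}\le\sup_{\mathcal S_K}\ \limsup_{T\to\infty}\ \sup_y\Big|P\Big(T^{-1/2}\sum_{t=1}^Tx_t\le y\Big)-\Phi(y)\Big|\le C_0K^{-3/4}.
\]
\end{theorem}

See Appendix \ref{app:kwise} for the proof.

\section{Summary and Discussions}\label{sec:summary}

In non-degenerate panels, the two halves of the CHS theory need different amounts of mixing. Pairs of firms suffice for variance estimation. The normal approximation needs groups of unbounded size, and stopping at $K$ firms costs an excess size of order $K^{-3/4}$ in the worst case.

These results have limits. The upper bounds take the limit for each fixed panel and are not uniform finite-sample bounds. The lower bounds hold along geometric subsequences, and they concern $t$-tests with consistent standard errors rather than all tests. We do not treat degenerate panels.

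The number of industries in our examples depends on $K$ and on the desired accuracy, and we have not tried to minimize it. Heterogeneous exposure to the common shock plays a real part in the construction. \citet{ZZ} show that an infinite exchangeable sequence with Gaussian pairs is Gaussian, whereas our pairs are Gaussian only given their industry labels. The worst-case size for a given number of industries remains open.

\appendix
\section*{Appendix}

Throughout, $C$ is a finite constant that may change from line to line. In Appendices \ref{app:var} and \ref{app:limits} it may depend on the panel.

\section{Proof of Theorem \ref{thm:var}}\label{app:var}

We use two classical facts about a centered stationary vector sequence $x_t$ with $\|x_0\|_p<\infty$ and mixing coefficients bounded by $\bar\alpha$. Its autocovariance at lag $\ell\ge1$ is at most $C\bar\alpha(\ell)^{1-2/p}\|x_0\|_p^2$ in norm \citep{Davydov}. The finite-dimensional distributions of $T^{-1/2}\sum_{1\le t\le sT}x_t$ converge to those of a Brownian motion whose covariance is the long-run covariance of $x_t$, possibly singular. The scalar statement is in \citet{Herrndorf}. The vector statement follows from the Cram\'er--Wold device and the asymptotic independence of disjoint increments.

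\medskip\noindent\emph{Step 1: decomposition.}
By de Finetti's theorem, the rows are i.i.d.\ given a $\sigma$-field $\mathcal C$. By the strong law, the conditional law of $\alpha_i$ given $\mathcal C$ equals its unconditional law. Hence $(\alpha_i)_{i\ge1}$ is independent of $\mathcal C$, and the first $k$ rows are independent of $(\alpha_i)_{i>k}$. In particular, Assumption \ref{a:mix} passes from $K$ firms to fewer firms. By Assumption \ref{a:sym}(ii), the rows are jointly stationary given the firm effects.

Fix a vector $\lambda$ and put $x_{it}=\lambda'X_{it}U_{it}$. In this appendix and the next, $a_i,b_t,\Sigma_a,\Sigma_b$ denote the scalar quantities associated with $x_{it}$. Let
\[
v_{it}=x_{it}-a_i,\qquad e_{it}=v_{it}-b_t.
\]
Since $b_t=E[v_{it}\mid\mathcal C]$,
\[
E[v_{1s}v_{2t}]=E[b_sb_t],\qquad E[e_{1s}e_{2t}]=0,\qquad E[e_{1s}e_{1t}]=E[v_{1s}v_{1t}]-E[b_sb_t].
\]
Given $(\alpha_1,\alpha_2)$, the pair $(v_{1t},v_{2t})$ is centered and mixing. The covariance inequality and Jensen's inequality show that all these covariances are absolutely summable over $t-s$. Therefore
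\begin{equation}\label{eq:e}
E\Big(\sum_{i\le n}\sum_{1\le t\le L}e_{it}\Big)^2\le CnL\qquad\text{for all }n,L.
\end{equation}
It follows that
\begin{equation}\label{eq:linear}
\frac{\sqrt N}{NT}\sum_{i,t}x_{it}=\frac1{\sqrt N}\sum_ia_i+\sqrt{\frac NT}\,\frac1{\sqrt T}\sum_tb_t+O_{L^2}(T^{-1/2}).
\end{equation}
The two leading terms are independent, which proves the first limit.

Each row is ergodic given its firm effect, so $T^{-1}\sum_tX_{it}X_{it}'\to E[X_{it}X_{it}'\mid\alpha_i]$ in $L^1$. Averaging over $i$ gives $\hat Q\stackrel p\to Q$. Hence $\hat\beta-\beta=O_p(N^{-1/2})$.

\medskip\noindent\emph{Step 2: one mixing sequence.}
For $x,y\in\mathbb R^T$, let $\langle x,y\rangle_w=T^{-1}\sum_{s,t}w_{t-s}x_sy_t$. Then
\begin{equation}\label{eq:bartlett}
\|x\|_w^2=\frac1T\sum_{j=1-M}^TA_j^2\le\frac{M+1}T\sum_tx_t^2,
\qquad A_j=\frac1{\sqrt{M+1}}\sum_{t\in[j,j+M]\cap[1,T]}x_t.
\end{equation}
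Let $x_t$ be a scalar mixing sequence as above, with long-run variance $\varsigma^2$. We claim that $\|x\|_w^2\to\varsigma^2$ in $L^1$.

We have $EA_j^2\le C\|x_0\|_p^2$, so the $2M$ incomplete blocks are negligible. The complete blocks are identically distributed. Their squares are uniformly integrable as $M\to\infty$, because $A_1\stackrel d\to N(0,\varsigma^2)$ and $EA_1^2\to\varsigma^2$. For fixed $L$, the covariance of $A_j^2\wedge L$ and $A_k^2\wedge L$ is at most $4L^2\bar\alpha(|j-k|-M)$ in absolute value when $|j-k|>M$. The average of the truncated squares thus has variance $O(L^2M/T)$. Letting $T\to\infty$ and then $L\to\infty$ proves the claim.

\medskip\noindent\emph{Step 3: pairs of firms.}
Apply Step 2 to $v_{1t}\pm v_{2t}$ given $(\alpha_1,\alpha_2)$. The conditional $L^1$ errors are dominated by the integrable variable $C\,E[|v_{10}|^p+|v_{20}|^p\mid\alpha_1,\alpha_2]^{2/p}$. By polarization,
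\[
\langle v_1,v_2\rangle_w\to\Gamma(\alpha_1,\alpha_2):=\sum_\ell E[v_{10}v_{2\ell}\mid\alpha_1,\alpha_2]\quad\text{in }L^1,
\qquad E\Gamma(\alpha_1,\alpha_2)=\Sigma_b.
\]
Also $E\|v_1\|_w^2\le C$. Exchangeability and the law of large numbers for U-statistics now give
\begin{equation}\label{eq:pairs}
\Big\|\frac1N\sum_iv_i\Big\|_w^2=\frac1{N^2}\sum_{i\ne j}\Gamma(\alpha_i,\alpha_j)+o_p(1)\stackrel p\to\Sigma_b.
\end{equation}

\medskip\noindent\emph{Step 4: residuals.}
Let $\hat x_{it}=\lambda'X_{it}\hat U_{it}$. Since $E\|X_{it}\|^4<\infty$, we have $(NT)^{-1}\sum_{i,t}(\hat x_{it}-x_{it})^2=O_p(1/N)$. By \eqref{eq:omega},
\[
N\lambda'\tilde\Omega\lambda=\frac1N\sum_i\Big(\frac1T\sum_t\hat x_{it}\Big)^2+\frac NT\Big\|\frac1N\sum_i\hat x_i\Big\|_w^2-\frac1{NT}\sum_i\|\hat x_i\|_w^2.
\]
The first term converges in probability to $\Sigma_a$, because $E(T^{-1}\sum_tv_{it})^2=O(1/T)$. The third is $O_p(M/T)$ by \eqref{eq:bartlett}. The same inequality and $N^{-1}\sum_ia_i=O_p(N^{-1/2})$ give $\|N^{-1}\sum_i(\hat x_i-v_i)\|_w^2=O_p(M/N)$. So the second term converges to $c\Sigma_b$ by \eqref{eq:pairs}.

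As $\lambda$ is arbitrary, $N\tilde\Omega$ converges to the stated positive semidefinite matrix. The eigenvalue correction is continuous and leaves this limit unchanged. \qed

\section{Proof of Theorem \ref{thm:limits}}\label{app:limits}

Take $\lambda=Q^{-1}R$. Theorem \ref{thm:var} and \eqref{eq:linear} give
\begin{equation}\label{eq:t}
t_{NT}=\frac1\sigma\Big(\frac1{\sqrt N}\sum_ia_i+\sqrt c\,\frac1{\sqrt T}\sum_tb_t\Big)+o_p(1),
\end{equation}
where the two sums are independent.

\subsection*{Part (i)}

If $\Sigma_b=0$, the limit is standard normal. Assume $\Sigma_b>0$. For rational $s\ge0$ and $i\ge1$, put
\[
B_{0T}(s)=T^{-1/2}\sum_{1\le t\le sT}b_t,\qquad B_{iT}(s)=T^{-1/2}\sum_{1\le t\le sT}v_{it}.
\]
Each of these countably many variables is bounded in $L^2$. Along a further subsequence they converge jointly in distribution to processes $B_0,B_1,B_2,\dots$.

The sequence $(B_i)_{i\ge1}$ is exchangeable, and so is i.i.d.\ given a $\sigma$-field $\mathcal C'$. By \eqref{eq:e} and Fatou's lemma,
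\[
E\Big(B_0(s)-\frac1n\sum_{i\le n}B_i(s)\Big)^2\le\frac{Cs}n.
\]
Letting $n\to\infty$ shows that $B_0(s)=E[B_1(s)\mid\mathcal C']$.

By the invariance principle given the firm effects, the law of $(B_1,\dots,B_K)$ is a mixture of Brownian laws. The mixing variables $\alpha_1,\dots,\alpha_K$ are i.i.d. The covariance matrix has off-diagonal entries $\Gamma(\alpha_i,\alpha_j)$ and diagonal entries $\Gamma_0(\alpha_i)=\sum_\ell E[v_{i0}v_{i\ell}\mid\alpha_i]$, where $E\Gamma_0(\alpha_1)<\infty$. For $k\le K$, the conditional H\"older inequality gives
\[
E\prod_{j=1}^k|B_j(s_j)|\le C\,E\prod_{j=1}^k\Gamma_0(\alpha_j)^{1/2}=C\big(E\Gamma_0(\alpha_1)^{1/2}\big)^k<\infty.
\]
By conditional independence given $\mathcal C'$, the product $\prod_jB_0(s_j)$ is therefore integrable, and
\[
E\prod_{j=1}^kB_0(s_j)=E\prod_{j=1}^kB_j(s_j)
=\sum_{\mathcal P}E\prod_{\{i,j\}\in\mathcal P}(s_i\wedge s_j)\Gamma(\alpha_i,\alpha_j)
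=\Sigma_b^{k/2}\sum_{\mathcal P}\prod_{\{i,j\}\in\mathcal P}(s_i\wedge s_j).
\]
Here $\mathcal P$ runs over the pairings of $\{1,\dots,k\}$. The second equality is the Gaussian moment formula. The third holds because disjoint pairs involve independent firm effects.

Thus $B_0/\sqrt{\Sigma_b}$ has property (b). It has property (a) because $b_t$ is stationary. If $W$ is an independent standard Brownian motion, then $B=(\sqrt{\Sigma_a}\,W+\sqrt c\,B_0)/\sigma$ is also $K$-Brownian. By \eqref{eq:t}, $t_{NT}\stackrel d\to B(1)$ along the subsequence.

\subsection*{Part (ii)}

Fix an integer $q\ge2$ and $\delta>0$, and let $d=q^2$. Define $y\in\mathbb R^d$ by
\[
y_l=\sqrt q\,\{B(l/q)-B((l-1)/q)\}.
\]
Its moments up to order $K$ are those of $N(0,I_d)$. Any sum of $q$ consecutive coordinates, divided by $\sqrt q$, has the law of $B(1)$. Lemma \ref{lem:realize} provides a random $r\times d$ matrix $\xi$ whose rows $\xi_j$ are $K$-wise independent $N(0,I_d)$ vectors, and for which $\tilde y=r^{-1/2}\sum_j\xi_j$ satisfies $\dbl(\tilde y,y)\le\delta$.

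\medskip\noindent\emph{Step 1: the time effect.}
Let $\iota_0,\iota_1,\dots$ be i.i.d.\ uniform on $\{0,\dots,d-1\}$, and put $o_n=\sum_{m<n}\iota_md^m$. The blocks of level $n\ge0$ are the sets $o_n+kd^n+\{1,\dots,d^n\}$, $k\in\mathbb Z$. Each block of level $n\ge1$ consists of $d$ consecutive blocks of level $n-1$, called its children. The law of this nested grid is shift invariant, since $o_n$ is uniform modulo $d^n$ for every $n$.

Given the grid, attach an independent copy $\xi^I$ of $\xi$ to every block $I$ of level at least one. Let $I(n,t)$ be the level-$n$ block containing $t$, and let $l(n,t)\in\{1,\dots,d\}$ index its child containing $t$. Set
\begin{equation}\label{eq:gamma}
\gamma_t(j)=\sum_{n\ge1}d^{-(n-1)/2}\Big(\xi^{I(n,t)}_{j,l(n,t)}-\frac1d\sum_{l=1}^d\xi^{I(n,t)}_{jl}\Big).
\end{equation}
The series converges in $L^2$ and almost surely, and it defines a strictly stationary process.

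Condition on the grid. Any $K$ coordinate sequences are then independent centered Gaussian processes. Let $\Pi_n(s,t)=d^{-n}$ if $s$ and $t$ share a level-$n$ block, and $\Pi_n(s,t)=0$ otherwise. The $n$th term of \eqref{eq:gamma} has covariance $\Pi_{n-1}-\Pi_n$. These covariances sum to $\Pi_0(s,t)=\ind\{s=t\}$. So any $K$ coordinates are independent i.i.d.\ $N(0,1)$ sequences, both given the grid and unconditionally.

The sum of the first $n$ terms of \eqref{eq:gamma} is a uniformly shifted concatenation of i.i.d.\ blocks, and hence is ergodic. It approximates $\gamma_t$ in $L^2$, uniformly in $t$. Time averages of bounded Lipschitz functions of finitely many $\gamma_t$ therefore converge in $L^1$ to their means. Thus $\gamma_t$ is ergodic and defines a $K$-industry panel.

\medskip\noindent\emph{Step 2: the sample sum.}
Let $T=qd^{n-1}=q^{2n-1}$, $I=I(n,1)$, and $l=l(n,1)$. The index $l$ is uniform, so $l+q-1\le d$ with probability at least $1-1/q$. Condition on a grid with this property, and let $J$ be the union of children $l,\dots,l+q-1$ of $I$.

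The $b_t$ in \eqref{eq:industry_b} are orthonormal given the grid. The sets $J$ and $\{1,\dots,T\}$ differ in at most $2d^{n-1}$ points. Replacing $T^{-1/2}\sum_{t=1}^Tb_t$ by $T^{-1/2}\sum_{t\in J}b_t$ thus makes an error with second moment at most $2/q$.

Now split the sum over $J$ by level. Levels below $n$ contribute zero, since each term of \eqref{eq:gamma} sums to zero over the blocks of its own level. Levels above $n$ are constant on $I$ and contribute variance $Td^{-n}=1/q$. Level $n$ contributes
\[
\frac1{\sqrt q}\sum_{k=l}^{l+q-1}\tilde y^I_k-\frac{\sqrt q}d\sum_{k=1}^d\tilde y^I_k,
\qquad\text{where }\tilde y^I=r^{-1/2}\sum_j\xi^I_j.
\]
The second term has variance $1/q$. The first is a 1-Lipschitz function of $\tilde y^I$, so it is within $\delta$ of $B(1)$ in $\dbl$. Altogether, for every $n\ge1$,
\begin{equation}\label{eq:approx}
\dbl\Big(T^{-1/2}\sum_{t=1}^Tb_t,\ B(1)\Big)\le\delta+\frac4{\sqrt q}+\frac2q.
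\end{equation}
In this panel, \eqref{eq:t} reads $t_{NT}=T^{-1/2}\sum_tb_t+o_p(1)$. Choose $q$ and $\delta$ so that the right side of \eqref{eq:approx} is less than $\epsilon$. \qed

\section{Proof of Theorem \ref{thm:size}}\label{app:size}

The probability of an open set is lower semicontinuous under weak convergence. By Theorem \ref{thm:limits}(ii), the worst-case size over $K$-industry panels is therefore at least $P(|B(1)|>z)$ for every $K$-Brownian $B$.

For part (i), Theorem \ref{thm:limits}(i) and Chebyshev's inequality give the upper bound. For the lower bound, take $z'\ge1$ with $z'>z$. Let $\zeta_0,\zeta_1,\dots$ be i.i.d., equal to each of $\pm z'$ with probability $1/(2z'^2)$ and to zero otherwise. With $\vartheta$ independent and uniform on $(0,1)$, put
\[
B(s)=\sum_{j\ge0}\zeta_j\ind\{j+\vartheta\le s\}.
\]
Every unit increment has the law of $\zeta_0$. Moreover $E[B(s)B(t)]=s\wedge t$, and all odd moments vanish. So $B$ is 3-Brownian, with $P(|B(1)|>z)=z'^{-2}$. Let $z'$ decrease to $\max\{1,z\}$.

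For part (ii), note that $F_n\Rightarrow F$ implies $\limsup_n\|F_n-\Phi\|_\infty\le\|F-\Phi\|_\infty$, because $\Phi$ is uniformly continuous. Now combine Theorem \ref{thm:limits}(i) with Lemma \ref{lem:upper}.

In part (iii), the upper bound follows from part (ii), and the lower bound from Lemma \ref{lem:lower} and the first paragraph. \qed

\section{Proof of Theorem \ref{thm:kwise}}\label{app:kwise}

For the upper bound we may assume $K\ge4$. The mixed moments of the normalized partial sums, up to order $K$, equal those of an i.i.d.\ $N(0,1)$ sequence. By uniform integrability, every subsequential limit at rational times is $(K-2)$-Brownian. Apply Lemma \ref{lem:upper} as in the preceding proof.

For the lower bound, take $B$ from Lemma \ref{lem:lower} with $z=1$, and construct $\gamma_t$ by \eqref{eq:gamma}. List its entries in the order
\[
\dots,\gamma_1(1),\dots,\gamma_1(r),\gamma_2(1),\dots,\gamma_2(r),\dots
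\]
and shift the list by an independent uniform element of $\{0,\dots,r-1\}$. The result is stationary. It lies in $\mathcal S_K$, because any $K$ entries involve at most $K$ coordinates. Its normalized sum of $rT$ terms equals $T^{-1/2}\sum_{t\le T}b_t+o_p(1)$. Taking the right side of \eqref{eq:approx} small enough proves the claim. \qed

\section{Technical Lemmas}\label{app:lemmas}

\subsection{Sums of $K$-wise Independent Gaussian Vectors}

\begin{lemma}\label{lem:realize}
Let $K\ge2$, and let $y\in\mathbb R^d$ have the moments of $N(0,I_d)$ up to order $K$. For every $\delta>0$ there are $r\ge K$ and $K$-wise independent $N(0,I_d)$ vectors $\xi_1,\dots,\xi_r$ with $\dbl(r^{-1/2}\sum_j\xi_j,y)\le\delta$.
\end{lemma}

\begin{proof}
Fix $\epsilon\in(0,1)$ and let $\zeta\sim N(0,I_d)$. Partition $\mathbb R^d$ into cells $0,\dots,m$ with Gaussian probabilities $\pi_k>0$ and conditional means $\mu(k)$, so that $E\|\zeta-\mu(\text{cell of }\zeta)\|^2\le\epsilon$. The matrix $\Pi=\sum_k\pi_k\mu(k)\mu(k)'$ satisfies $0<\Pi\le I_d$ and $\operatorname{tr}(I_d-\Pi)\le\epsilon$. Extend the $d$ coordinates of $\Pi^{-1/2}\mu$ to an orthonormal basis $\phi=(\phi_1,\dots,\phi_m)'$ of the mean-zero functions in $L^2(\pi)$.

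For nonnegative integer counts $n_0,\dots,n_m$ with sum $r$, define $s=r^{-1/2}\sum_kn_k\phi(k)\in\mathbb R^m$. This relation is inverted by
\begin{equation}\label{eq:counts}
n_k=r\pi_k+\sqrt r\,\pi_k\,s'\phi(k).
\end{equation}
Let $\mathcal L_r$ be the finite set of possible values of $s$, and let $[x]_r$ be a nearest point of $\mathcal L_r$ to $x$. Rounding in \eqref{eq:counts} shows that $[x]_r\to x$ for each $x$. Also $\|[x]_r\|\le2\|x\|+\|[0]_r\|$.

Let $\mathbf m(x)$ list the monomials in $x\in\mathbb R^m$ of degrees $1,\dots,K$, and let $\mathbf m_*$ be its mean under $N(0,I_m)$. Let $\mathbf m_r$ be the mean of $\mathbf m(s)$ under multinomial$(r,\pi)$ counts. Then $\mathbf m_r\to\mathbf m_*$, by the central limit theorem with convergence of moments. Append independent standard normal coordinates to $y$ to obtain $y^+\in\mathbb R^m$. By dominated convergence, $E\mathbf m([y^+]_r)\to\mathbf m_*$ as well.

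The point $\mathbf m_*$ is interior to the convex hull of $\mathbf m(\mathbb R^m)$. Otherwise a separating hyperplane would give a nonzero nonnegative polynomial with Gaussian mean zero. So $\mathbf m_*$ is interior to the convex hull of finitely many points $\mathbf m(x_l)$. For all large $r$, the convex hull of the points $\mathbf m([x_l]_r)$ contains a fixed ball around $\mathbf m_*$. Hence, for large $r$, there is a probability law $\nu_r$ on $\mathcal L_r$ with
\[
(1-\epsilon)E\mathbf m([y^+]_r)+\epsilon\int\mathbf m\,d\nu_r=\mathbf m_r.
\]

Take $s=[y^+]_r$ with probability $1-\epsilon$, and draw $s$ from $\nu_r$ otherwise. Assign cells to the indices $1,\dots,r$ uniformly at random, subject to the counts \eqref{eq:counts}. Given $s$, the probability that $K$ specified indices receive specified cells is a polynomial of degree at most $K$ in $s$. Its mean is therefore the same as under multinomial counts. So the cells are $K$-wise independent with law $\pi$. Given the cells, draw the $\xi_j$ independently from $N(0,I_d)$ conditioned on the assigned cell. They are $K$-wise independent $N(0,I_d)$ vectors.

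Finally, $r^{-1/2}\sum_j\xi_j$ differs from $\Pi^{1/2}(s_1,\dots,s_d)'$ by a vector with second moment at most $\epsilon$. Also $E\|\Pi^{1/2}y-y\|^2\le\operatorname{tr}(I_d-\Pi)\le\epsilon$. The distance in the lemma is thus at most $2\epsilon+2\sqrt\epsilon+o(1)$ as $r\to\infty$.
\end{proof}

\subsection{Notation for the Two Main Estimates}

Write $\hat f(\lambda)=\int e^{-i\lambda x}f(x)dx$. Fix a smooth even function $\chi\ge0$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Define
\[
\hat\kappa=\chi,\qquad H(x)=\int_{-\infty}^x\kappa,\qquad g(x)=H(2x)-H(x).
\]
Then $\kappa(0)>0$, and $g$ is a nonzero odd Schwartz function with $\hat g$ supported in $\{1\le|\lambda|\le4\}$. In particular $g=G''$ for a Schwartz function $G$.

For a standard Brownian motion $W$, let
\[
S_t=W(t+1)-W(t),\qquad Z_t=S_t-S_0,\qquad\eta=W(2)/2.
\]
The variable $\eta\sim N(0,1/2)$ is independent of the bridge $W^\circ(s)=W(s)-s\eta$, $0\le s\le2$. For $t\in[0,1]$, both $Z_t$ and $S_t-\eta\sim N(0,1/2)$ are functions of $W^\circ$. Since $E[S_sS_t]=1-|s-t|$ on $[0,1]$, the process $Z$ is a Brownian motion with variance $2t$ on this interval. Since $S_0=\eta-Z_1/2$,
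\begin{equation}\label{eq:density}
\text{the density of $S_0$ given $(Z_t)_{t\in[0,1]}$ is }\ \pi^{-1/2}e^{-(y+Z_1/2)^2}\le1.
\end{equation}

\subsection{The Upper Bound}

\begin{lemma}\label{lem:upper}
There is an absolute constant $C$ such that, for $K\ge2$, every $K$-Brownian process satisfies $\sup_x|P(B(1)\le x)-\Phi(x)|\le CK^{-3/4}$.
\end{lemma}

\begin{proof}
Let $n=\lfloor K/2\rfloor$ and $\omega_0=\sqrt n/50$. We may assume that $K$ is large enough for $\omega_0\ge1$. Extend $B$ to real times by $L^{2n}$-continuity, and take a continuous modification by Kolmogorov's criterion. Property (a) persists, as does property (b) up to order $2n$. Let $V_t=B(t+1)-B(t)$, and let $F$ be the common distribution function of the $V_t$. A superscript $W$ indicates that $V$ has been replaced by $S$.

\medskip\noindent\emph{Step 1: low frequencies.}
Let $\Lambda=\lambda V_s+\lambda'V_t$, with $\varsigma^2=E\Lambda^2$, and let $\rho$ be a polynomial in $V_0$ of degree at most two. Expand $e^{i\Lambda}$ to degree $n-1$. After multiplication by $\rho$, the polynomial part has the same expectation for $V$ and $S$. For the remainder, use Cauchy--Schwarz, $E\Lambda^{2n}\le2^nn!\,\varsigma^{2n}$, and $n!\ge(n/e)^n$. This gives
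\begin{equation}\label{eq:match}
\big|E[\rho e^{i\Lambda}]-E[\rho^We^{i\Lambda^W}]\big|
\le2\|\rho\|_2\Big(\frac{2e\varsigma^2}n\Big)^{n/2}
\le2\|\rho\|_2\Big(\frac{\varsigma}{20\omega_0}\Big)^n.
\end{equation}
Define $\Delta_\omega(x)=EH(\omega(x-V_0))-EH(\omega(x-S_0))$. This is the convolution of $F-\Phi$ with $\omega\kappa(\omega\,\cdot)$. Taking $\rho=1$ in \eqref{eq:match}, Fourier inversion and Esseen's inequality give
\begin{equation}\label{eq:crude}
\|\Delta_{\omega_0}\|_\infty\le C2^{-n},\qquad\|F-\Phi\|_\infty\le C/\omega_0.
\end{equation}

\medskip\noindent\emph{Step 2: one band of higher frequencies.}
We claim that, for all $x$ and all $\omega_0\le\omega\le\omega_0^2$,
\begin{equation}\label{eq:band}
|Eg(\omega(x-V_0))|\le C\omega_0^{-1}\omega^{-1/2}.
\end{equation}
For $|x|>K$ the left side is $O(K^{-2})$, by Chebyshev's inequality and the decay of $g$. So assume $|x|\le K$. Let $\tau=(\omega_0/\omega)^2\in[\omega_0^{-2},1]$, and put
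\[
A(y)=\frac1\tau\int_0^\tau g(\omega(y-V_t))\,dt,\qquad
\psi(y)=\frac{\kappa(\omega_0(y-x))}{\kappa(0)},\qquad
\rho=1+\frac{(V_0-x)^2}\tau.
\]
By property (a), the expectation in \eqref{eq:band} equals $EA(x)$.

The Fourier transform of $A\psi$ is supported in $[-6\omega,6\omega]$. Cauchy--Schwarz and Plancherel's identity give $A(x)^2\le(6\omega/\pi)\int A^2\psi^2$. By \eqref{eq:crude}, $E\rho^{-1}\le C\sqrt\tau+C/\omega_0\le C\sqrt\tau$. Therefore
\begin{equation}\label{eq:cs}
(EA(x))^2\le E[\rho^{-1}]\,E[\rho A(x)^2]\le C\sqrt\tau\,\omega\,E\Big[\rho\int A^2\psi^2\Big].
\end{equation}

We next replace $V$ by $S$ in the last expectation. Fourier inversion gives
\[
\int\psi(y)^2g(\omega(y-V_s))g(\omega(y-V_t))\,dy=\int e^{-i(\lambda V_s+\lambda'V_t)}\,d\nu(\lambda,\lambda'),
\]
where $\nu$ has density $(2\pi\omega)^{-2}\hat g(\lambda/\omega)\hat g(\lambda'/\omega)\widehat{\psi^2}(-\lambda-\lambda')$. The total variation of $\nu$ is at most $C$. On its support, $|\lambda'|\le4\omega$ and $|\lambda+\lambda'|\le4\omega_0$. For $s,t\in[0,\tau]$, the variable
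\[
\lambda V_s+\lambda'V_t=(\lambda+\lambda')V_s+\lambda'(V_t-V_s)
\]
thus has standard deviation at most $4\omega_0+4\omega\sqrt{2\tau}\le10\omega_0$. Since $\|\rho\|_2\le CK^3$, inequality \eqref{eq:match} shows that the replacement costs at most $CK^32^{-n}$.

It remains to bound the Brownian expectation. Let $L=\omega^2\tau=\omega_0^2$. For a Brownian motion $\tilde Z$ with variance $2t$, It\^o's formula gives
\[
I(w):=\int_0^Lg(w+\tilde Z_t)\,dt=G(w+\tilde Z_L)-G(w)-\int_0^LG'(w+\tilde Z_t)\,d\tilde Z_t.
\]
For $f\in\{G,G'\}$ and $t\le L$, a change of variables shows that $\int(1+w^2/L)Ef(w+\tilde Z_t)^2dw\le C$. The It\^o isometry then yields $\int(1+w^2/L)EI(w)^2dw\le CL$. By \eqref{eq:density}, the density of $w=\omega(y-S_0)$ given $Z$ is at most $1/\omega$. Brownian scaling therefore gives, for every $y$,
\[
E\Big[\Big(1+\frac{(S_0-y)^2}\tau\Big)A^W(y)^2\Big]\le\frac1{\omega L^2}\int\Big(1+\frac{w^2}L\Big)EI(w)^2dw\le\frac C{\omega\omega_0^2}.
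\]
Moreover,
\[
\rho^W\le2\Big(1+\frac{(S_0-y)^2}\tau\Big)\big(1+\omega_0^2(y-x)^2\big),
\qquad\int\big(1+\omega_0^2(y-x)^2\big)\psi(y)^2dy\le\frac C{\omega_0}.
\]
It follows that
\[
E\Big[\rho\int A^2\psi^2\Big]\le\frac C{\omega\omega_0^3}+CK^32^{-n}\le\frac C{\omega\omega_0^3}.
\]
Substituting this into \eqref{eq:cs}, with $\sqrt\tau=\omega_0/\omega$, proves \eqref{eq:band}.

\medskip\noindent\emph{Step 3: summing the bands.}
Brownian motion is itself $K$-Brownian, so \eqref{eq:band} also holds for $S_0$. Hence $\|\Delta_{2\omega}-\Delta_\omega\|_\infty\le C\omega_0^{-1}\omega^{-1/2}$ for $\omega_0\le\omega\le\omega_0^2$. Choose $\omega_*=2^J\omega_0\in(\omega_0^2,2\omega_0^2]$. Summing over $\omega=2^j\omega_0$, $0\le j<J$, and using \eqref{eq:crude}, we obtain $\|\Delta_{\omega_*}\|_\infty\le C\omega_0^{-3/2}$.

Let $v$ be the probability density with $\hat v(\lambda)=(1-|\lambda|/\omega_*)_+$. Then $(F-\Phi)*v=\Delta_{\omega_*}*v$. The smoothing inequality \citep[Section XVI.3, Lemma 1]{Feller} states that
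\[
\|F-\Phi\|_\infty\le2\|(F-\Phi)*v\|_\infty+C/\omega_*.
\]
The right side is at most $C\omega_0^{-3/2}\le CK^{-3/4}$.
\end{proof}

\subsection{The Lower Bound}

\begin{lemma}\label{lem:lower}
For every $z>0$ there is $c_z>0$ such that, for each $K\ge2$, some $K$-Brownian process satisfies $P(|B(1)|>z)\ge2\Phi(-z)+c_zK^{-3/4}$.
\end{lemma}

\begin{proof}
A $K$-Brownian process is $K'$-Brownian for $K'\le K$, so it suffices to treat large $K$. In this proof $C$ and $c_1,c_2,\dots>0$ may depend on $z$, but not on $K$. Define the occupation time
\[
\Theta=\int_0^1\ind\{|S_t|>z\}\,dt.
\]
Let $\mathcal P_K$ be the space of polynomials of degree at most $K$ in finitely many values of $W$ on $[0,2]$. Steps 1--3 show that
\begin{equation}\label{eq:L1}
\inf_{f\in\mathcal P_K}E|\Theta-f|\ge c_1K^{-3/4}.
\end{equation}

For a functional $f=f(\eta,W^\circ)$, write $f^h=f(\eta+h,W^\circ)$. This shift adds $h$ to every $S_t$ with $t\in[0,1]$. Let $\varphi$ be the density of $\eta$, and let $\ell_h=\varphi(\eta+h)/\varphi(\eta)$. Put $\omega=A\sqrt K$, where $A\ge1$ is an absolute constant chosen in Step 1, and define
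\[
\mathcal Kf=\int g'(x)f^{x/\omega}\ell_{x/\omega}\,dx.
\]
Since $E[|f^h|\ell_h]=E|f|$, we have $E|\mathcal Kf|\le\|g'\|_1E|f|$.

\medskip\noindent\emph{Step 1: $\mathcal K$ almost annihilates polynomials.}
Let $f\in\mathcal P_K$ and condition on $W^\circ$. Then $f=\sum_{j\le K}f_jh_j(\sqrt2\eta)$, where the $h_j$ are the orthonormal Hermite polynomials. Hypercontractivity gives $\|f\|_4\le3^{K/2}\|f\|_2$ \citep[Chapter 5]{Janson97}. By H\"older's inequality, $|f_j|\le\|f\|_2\le3^K\|f\|_1$, with all norms conditional on $W^\circ$. Also
\[
\widehat{f\varphi}(\lambda)=e^{-\lambda^2/4}\sum_{j\le K}f_j\frac{(-i\lambda/\sqrt2)^j}{\sqrt{j!}},
\qquad\frac{|\lambda/\sqrt2|^j}{\sqrt{j!}}\le2^je^{\lambda^2/16}.
\]
For $|\lambda|\ge1$, this transform and its derivative are thus bounded by $C_1^K\|f\|_1e^{-\lambda^2/8}$, with $C_1$ absolute.

The Fourier transform of $\varphi\,\mathcal Kf$ is $\widehat{g'}(\lambda/\omega)\widehat{f\varphi}(\lambda)$, which vanishes for $|\lambda|<\omega$. For any Schwartz function $k$, $\int|k|\le C(\|\hat k\|_{L^2}+\|(\hat k)'\|_{L^2})$. Applying this to $k=\varphi\,\mathcal Kf$ and averaging over $W^\circ$ gives
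\begin{equation}\label{eq:poly}
E|\mathcal Kf|\le CC_1^Ke^{-\omega^2/8}E|f|\le e^{-K}E|f|,
\end{equation}
once $A$ is large enough.

\medskip\noindent\emph{Step 2: the leading term of $\mathcal K\Theta$.}
As $g$ is odd,
\[
D:=\int g'(x)\Theta^{x/\omega}dx=\int_0^1\{g(\omega(S_t-z))-g(\omega(S_t+z))\}\,dt.
\]
We have
\[
\mathcal K\Theta-D=\int g'(x)(\Theta^{x/\omega}-\Theta)(\ell_{x/\omega}-1)\,dx+\Theta\int g'(x)(\ell_{x/\omega}-1)\,dx.
\]
Each $S_t-\eta$ is independent of $\eta$ and has a bounded density, so $E[|\Theta^h-\Theta|\mid\eta]\le C|h|$. Also $E|\ell_h-1|\le C|h|$. The first term is therefore $O(\omega^{-2})$ in $L^1$. So is the second, by $0\le\Theta\le1$, $\int xg'(x)dx=0$, and a second-order Taylor expansion of $\varphi$ in $L^1(\mathbb R)$. Hence
\begin{equation}\label{eq:leading}
E|\mathcal K\Theta-D|\le C\omega^{-2}.
\end{equation}

\medskip\noindent\emph{Step 3: the size of $D$.}
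Let $\Psi(y)=\omega^{-2}\{G(\omega(y-z))-G(\omega(y+z))\}$, so that $D=\int_0^1\Psi''(S_t)dt$. For large $\omega$,
\[
\|\Psi\|_\infty\le C\omega^{-2},\qquad c_2\omega^{-3}\le\int_0^{2z}\Psi'(y)^2dy\le\int\Psi'(y)^2dy\le C\omega^{-3}.
\]
Work first under an auxiliary law $P_*$ in which $S_t=S_0+Z_t$, with $S_0$ uniform on $[0,1]$ and independent of $Z$. It\^o's formula gives
\[
D=\Psi(S_1)-\Psi(S_0)-\mathcal M,\qquad\mathcal M=\int_0^1\Psi'(S_t)\,dZ_t.
\]
Under $P_*$ the density of $S_t$ is at most one. It is bounded below on $[0,2z]$ for $t\in[1/2,1]$. Thus $E_*\mathcal M^2\ge c_3\omega^{-3}$. The Burkholder--Davis--Gundy inequality and the Markov property give
\[
E_*\mathcal M^4\le CE_*\Big(\int_0^1\Psi'(S_t)^2dt\Big)^2\le C\omega^{-6}\iint_{0<s<t<1}(t-s)^{-1/2}ds\,dt\le C\omega^{-6}.
\]
By the Paley--Zygmund inequality, $P_*(|D|\ge c_4\omega^{-3/2})\ge2c_5$ for large $\omega$.

Choose a constant $L$ with $P(|Z_1|>L)\le c_5$. By \eqref{eq:density}, the true law of $(S_0,Z)$ dominates a fixed positive multiple of $P_*$ on $\{|Z_1|\le L\}$. Therefore $E|D|\ge c_6\omega^{-3/2}$.

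For $f\in\mathcal P_K$ with $E|f|\le2$, inequalities \eqref{eq:poly} and \eqref{eq:leading} now give
\[
\|g'\|_1E|\Theta-f|\ge E|\mathcal K\Theta|-E|\mathcal Kf|\ge c_6\omega^{-3/2}-C\omega^{-2}-2e^{-K}.
\]
If $E|f|>2$, then $E|\Theta-f|\ge1$. This proves \eqref{eq:L1} for large $K$.

\medskip\noindent\emph{Step 4: the process.}
By \eqref{eq:L1} and the Hahn--Banach theorem, there is a function $u$ of $(W(s))_{0\le s\le2}$ such that
\[
|u|\le1,\qquad E[uf]=0\ \text{ for all }f\in\mathcal P_K,\qquad E[u\Theta]\ge c_1K^{-3/4}.
\]
In particular, $1+u$ is a probability density. Use it to reweight the law of Brownian increments on $[-1,3]$. Polynomials of degree at most $K$ in these increments keep their expectations. The increments outside $[0,2]$ remain Brownian.

Concatenate independent copies of the reweighted increments on the intervals $[4j-1,4j+3]$, $j\ge0$, to obtain a continuous process $W^\dagger$. With $\vartheta$ independent and uniform on $[-1,3]$, let
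\[
B(s)=W^\dagger(\vartheta+s)-W^\dagger(\vartheta).
\]
Property (b) holds given $\vartheta$, because the copies are independent. Property (a) holds because the law of $W^\dagger(t+1)-W^\dagger(t)$ has period four in $t$. Windows $[t,t+1]$ with $t\in[2,3]$ are unaffected by the reweighting, so
\[
P(|B(1)|>z)=2\Phi(-z)+\frac14\int_{-1}^2E[u\,\ind\{|S_t|>z\}]\,dt.
\]

The integral over $[0,1]$ equals $E[u\Theta]$. For $t=-s$ or $t=1+s$ with $0<s<1$, write $S_t=\sqrt{1-s}\,\zeta+\sqrt s\,\zeta'$. Here $\zeta$ and $\zeta'$ are the standardized increments inside and outside $[0,2]$. By Mehler's formula,
\[
E\big[\ind\{|S_t|>z\}\mid(W(v))_{0\le v\le2}\big]=\sum_{j\ge0}\theta_j(1-s)^{j/2}h_j(\zeta),\qquad\sum_j\theta_j^2\le1.
\]
The function $u$ is orthogonal to the terms with $j\le K$. Hence $|E[u\,\ind\{|S_t|>z\}]|\le(1-s)^{(K+1)/2}$, and the two remaining intervals contribute at most $4/K$ in total. We conclude that
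\[
P(|B(1)|>z)\ge2\Phi(-z)+\tfrac14c_1K^{-3/4}-K^{-1},
\]
which proves the lemma for large $K$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Benjamini et al.(2012)]{BGP}
Benjamini, I., O. Gurel-Gurevich, and R. Peled (2012). On $K$-wise independent distributions and Boolean functions. arXiv:1201.3261.

\bibitem[Bradley and Pruss(2009)]{BP}
Bradley, R. C. and A. R. Pruss (2009). A strictly stationary, $N$-tuplewise independent counterexample to the central limit theorem. \emph{Stochastic Processes and their Applications} 119, 3300--3318.

\bibitem[Cameron et al.(2011)]{CGM}
Cameron, A. C., J. B. Gelbach, and D. L. Miller (2011). Robust inference with multiway clustering. \emph{Journal of Business \& Economic Statistics} 29, 238--249.

\bibitem[Chen and Vogelsang(2024)]{CV}
Chen, K. and T. J. Vogelsang (2024). Fixed-$b$ asymptotics for panel models with two-way clustering. \emph{Journal of Econometrics} 244, 105831.

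\bibitem[Chiang, Hansen and Sasaki(2024)]{CHS}
Chiang, H. D., B. E. Hansen, and Y. Sasaki (2024). Standard errors for two-way clustering with serially correlated time effects. \emph{Review of Economics and Statistics}, advance online publication. arXiv:2201.11304.

\bibitem[Davydov(1968)]{Davydov}
Davydov, Yu. A. (1968). Convergence of distributions generated by stationary stochastic processes. \emph{Theory of Probability and Its Applications} 13, 691--696.

\bibitem[Feller(1971)]{Feller}
Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley.

\bibitem[Herrndorf(1984)]{Herrndorf}
Herrndorf, N. (1984). A functional central limit theorem for weakly dependent sequences of random variables. \emph{Annals of Probability} 12, 141--153.

\bibitem[Hounyo and Lin(2026)]{HL}
Hounyo, U. and J. Lin (2026). Beyond Gaussian limits: Panel inference with spatially and serially dependent common effects. arXiv:2605.00709.

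\bibitem[Hounyo et al.(2026)]{HLS}
Hounyo, U., J. Lin, and X. Song (2026). Empirical processes for two-way clustered panels with serial dependence: A stochastic dominance application. arXiv:2612.46281.

\bibitem[Janson(1988)]{Janson88}
Janson, S. (1988). Some pairwise independent sequences for which the central limit theorem fails. \emph{Stochastics} 23, 439--448.

\bibitem[Janson(1997)]{Janson97}
Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.

\bibitem[Menzel(2021)]{Menzel}
Menzel, K. (2021). Bootstrap with cluster-dependence in two or more dimensions. \emph{Econometrica} 89, 2143--2188.

\bibitem[Ngo and Ogawa(2011)]{NO}
Ngo, H.-L. and S. Ogawa (2011). On the discrete approximation of occupation time of diffusion processes. \emph{Electronic Journal of Statistics} 5, 1374--1393.

\bibitem[Petermichl(2000)]{Petermichl}
Petermichl, S. (2000). Dyadic shifts and a logarithmic estimate for Hankel operators with matrix symbol. \emph{Comptes Rendus de l'Acad\'emie des Sciences, S\'erie I} 330, 455--460.

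\bibitem[Thompson(2011)]{Thompson}
Thompson, S. B. (2011). Simple formulas for standard errors that cluster by both firm and time. \emph{Journal of Financial Economics} 99, 1--10.

\bibitem[Zheng and Zhou(2026)]{ZZ}
Zheng, Y. and Q. Zhou (2026). Gaussian rigidity for infinite exchangeable sequences. arXiv:2606.25976.

\end{thebibliography}

\end{document}
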